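# The Memory Cost of Output Prediction for Stable Linear Systems over Finite Alphabets with Algebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an observer with $N$ states must mispredict the quantized output of a stable linear system driven by a finite input alphabet. Let $e_N$ be the least worst-case long-run frequency of errors. For first-order systems with an algebraic pole $\lambda\in(0,1)$, thresholds in $\mathbb Q(\lambda)$ and a sufficiently large interval of integer inputs, we determine $\lim e_N\log N$ exactly. The limit is an explicit function of $\lambda$ and its Mahler measure, and it is positive unless $1/\lambda$ is a Pisot or Salem number. In those two cases we determine the order of $e_N$. For stable systems of any order with algebraic data and a polyhedral quantizer, we prove $e_N=O(\log\log N/\log N)$, and we construct a second-order system that attains this order.

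## 1 Introduction

We study finite state observers for systems over finite alphabets with linear internal dynamics. The plant is a discrete-time linear system with finitely many input values and a quantized output. The observer sees the inputs and the past outputs, and it predicts the current output. Finite state observers matter because they are the ones used in controller synthesis from finite approximations [2].

Fan and Tarraf [1] introduced this form of observability and measured an observer by a gain from the input to the prediction error. For a stable plant with bounded initial state, they built a finite state observer that is eventually exact whenever the forced responses stay a positive distance from the quantizer's discontinuities. They left open the case where this distance is zero but is not attained. Their negative results make no reference to the size of the observer. We determine how far finite state observers can be pushed once the margin is gone, and what this costs in memory.

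Extracting state information from quantized outputs goes back at least to Delchamps [3]. The work closest to ours concerns automata that read numbers in a non-integer base. Šíma and Savický [4] characterized when comparison with a threshold defines a regular language, and Bansal, Chaudhuri and Vardi [5] studied automata that compare discounted sums. Frougny and Pelantová [6], using results of Akiyama and Komornik [7] and Feng [8], showed that for sufficiently large symmetric integer digit sets, the expansions of zero are recognized by a finite automaton exactly in Pisot bases. These results concern exact recognition. They do not say how rarely a machine of a given size can err when it is told the correct answer after every step. Trade-offs between the number of states and prediction loss are known in universal prediction [9], where there is no plant. To our knowledge, no such trade-off was known for the systems of [1].

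The contributions are as follows.

1. For the first-order systems described in the abstract, with $1/\lambda$ neither Pisot nor Salem, we prove $e_N\sim\kappa/\log N$ with an explicit $\kappa>0$ (Theorem 1). This takes a lower bound against all observers and a new observer that meets it, constant included.
2. In the same class, we prove $e_N\asymp N^{-1/(d-2)}$ when $1/\lambda$ is a Salem number of degree $d$ (Theorem 2).
3. For stable systems with algebraic data and polyhedral quantizers, we prove that the worst possible order of $e_N$ is $\log\log N/\log N$ (Theorems 3 and 4).

We borrow Garsia's separation estimate [10], Minkowski's convex body theorem, the halving algorithm [11], a bound for linear forms in logarithms [12], and the state-collision argument of automata theory.

*Organization:* Section 2 describes the systems and Section 3 defines the error rate. Sections 4 and 5 treat first-order systems and systems of arbitrary order. Section 6 gives examples, and Section 7 lists what remains open.

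*Notation:* Logarithms are natural unless a base is shown. We write $F\asymp G$ if $F=O(G)$ and $G=O(F)$. Implied constants may depend on the plant. A set is *$\delta$-separated* if distinct points are at least $\delta$ apart. For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are norms of its coefficient vector. For an input word $w$ of length $|w|$, $\Phi_w(x)$ is the plant state reached from $x$ under $w$.

## 2 Systems of Interest

As in [1], the plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Q(Cx_t+Du_t). \tag{1}$$

Here $x_0\in\mathbb R^n$ is arbitrary, and $u_t\in\mathcal U$ and $y_t\in\mathcal Y$ range over finite sets of real vectors. We assume throughout that $A$ has spectral radius less than one.

We call (1) *algebraic* if the entries of $A,B,C,D$ and of the elements of $\mathcal U$ are algebraic, and $Q$ is determined by the signs of finitely many affine functions with algebraic coefficients. This includes all rational plants with rational thresholds.

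The first-order systems we consider are

$$x_{t+1}=\lambda x_t+u_t,\qquad y_t=Q(x_t), \tag{2}$$

where $\lambda\in(0,1)$ is algebraic and $\mathcal U\subset\mathbb Z$. The quantizer is right-continuous, has a finite nonempty set $\mathcal B\subset\mathbb Q(\lambda)$ of thresholds, and takes distinct constant values on the resulting intervals. We call these intervals *cells*.

Let $\chi\in\mathbb Z[X]$ be the primitive minimal polynomial of $\lambda$, with leading coefficient $a>0$ and roots $\lambda_1=\lambda,\lambda_2,\dots,\lambda_d$. Let $\nu$ be the number of roots on the unit circle. The *Mahler measure* of $\lambda$ is

$$M=a\prod_j\max(1,|\lambda_j|)=|\chi(0)|\prod_j\max(1,|\lambda_j|^{-1}).$$

Put

$$h=\log M,\qquad \alpha=\log(\lambda M).$$

The second formula for $M$ shows that $\alpha\ge0$. Equality holds exactly when $1/\lambda$ is an algebraic integer whose other conjugates lie in the closed unit disc. In that case $1/\lambda$ is either a *Pisot number*, with $\nu=0$, or a *Salem number*, with $\nu=d-2>0$.

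The lower bounds need enough inputs. We call $\mathcal U$ *rich* if, for some integer $H$ and some $\beta_*\in\mathcal B$,

$$\{-H,\dots,H\}\subset\mathcal U\qquad\text{and}\qquad H+1>\tfrac12\|\chi\|_1+(1-\lambda)|\beta_*|. \tag{3}$$

## 3 The Error Rate of Finite State Observers

### 3.1 Motivation

The observer of [1, Definition 4] stores a window of recent inputs and quantizes their forced response. Without a margin, a longer window need not help. Take (2) with threshold $0$, initial state $0$ and input $-1,0,0,\dots$. The state stays negative while the window fills with zeros, so that observer is eventually wrong at every step, whatever its size. We therefore optimize over all finite state observers, including those that use the outputs.

### 3.2 Error Rate and Observation Gain

An *$N$-state observer* $\hat S$ has at most $N$ states, a fixed initial state, and dynamics

$$q_{t+1}=f(q_t,u_t,y_t),\qquad \hat y_t=g(q_t,u_t)\in\mathcal Y.$$

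It makes an *error* at time $t$ if $\hat y_t\ne y_t$.

**Definition 1.** The *error rate* of $\hat S$ is

$$e(\hat S)=\sup_{x_0,\mathbf u}\ \limsup_{T\to\infty}\frac1T\,\#\{t<T:\hat y_t\ne y_t\},$$

and $e_N$ is its minimum over all $N$-state observers.

Following [1], $\gamma\ge0$ is an *observation gain bound* of $\hat S$ if $\sum_{t\le T}(\|y_t-\hat y_t\|-\gamma\|u_t\|)$ is bounded above on each trajectory. Let $\gamma_N$ be the infimum of these bounds over $N$-state observers.

**Lemma 1.** There is $c>0$ such that $\gamma_N\ge c\,e_N$ for all $N$. If $0\notin\mathcal U$, then $\gamma_N\asymp e_N$.

*Proof.* Each error contributes between two positive constants $c'$ and $c''$ to the sum. If $\gamma$ is a gain bound, dividing the sum by $T$ gives $c'e(\hat S)\le\gamma\max\|u\|$. Conversely, if $\gamma\min\|u\|>c''e(\hat S)$, the sum tends to $-\infty$ on every trajectory. ∎

Every lower bound below therefore applies, up to a constant factor, to the gain of [1].

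## 4 First-Order Systems

### 4.1 Main Results

**Theorem 1.** Consider system (2), and assume that $1/\lambda$ is neither Pisot nor Salem. Define

$$r=\frac h\alpha>1,\qquad \kappa=h\,\max_{j\ge1}\ \frac{j}{1+r+\dots+r^{j}},$$

where $j$ ranges over the integers. Then $\limsup_{N\to\infty}e_N\log N\le\kappa$. If $\mathcal U$ is rich, then

$$\lim_{N\to\infty}e_N\log N=\kappa .$$

For a rich alphabet, $\exp((\kappa+o(1))/\varepsilon)$ states are thus necessary and sufficient for error rate $\varepsilon$ as $\varepsilon\to0$.

The formula describes the worst input. It takes about $(\log N)/h$ steps to generate more plant states than the observer can distinguish. Steering the confused states across a threshold takes $r$ times as long and produces one error. The same confusion can be used again, but the plant has contracted in the meantime, so each further error takes $r$ times as long as the last. The maximum over $j$ selects the best moment to start afresh. The choice $j=1$ is optimal exactly when $r$ is at least the golden ratio.

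**Theorem 2.** Consider system (2).

(a) If $1/\lambda$ is Pisot, some finite state observer makes only finitely many errors on each trajectory.

(b) If $1/\lambda$ is Salem of degree $d$, then $e_N=O(N^{-1/(d-2)})$. If $\mathcal U$ is also rich, then $e_N\asymp N^{-1/(d-2)}$.

Part (a) is the observer counterpart of the known regularity results for Pisot bases [4, 6], and is included to complete the classification.

*Remark.* All lower bounds in this paper use only $x_0=0$. An observer with unlimited memory that knew this would never err, so the errors are due to memory alone. Also, replacing $\mathcal U$ by $\mathcal U+c$ and $\mathcal B$ by $\mathcal B+c/(1-\lambda)$ leaves $e_N$ unchanged. The theorems therefore cover translates of rich alphabets that omit $0$, and for these Lemma 1 gives the order of $\gamma_N$.

### 4.2 Derivation of Main Results

We first find how finely $k$ inputs can position the state. The numbers $\Phi_w(0)$ with $|w|=k$ are the values at $\lambda$ of the polynomials of degree less than $k$ with coefficients in $\mathcal U$, and $\Phi_w(x)=\lambda^kx+\Phi_w(0)$. For $k\ge1$, put

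$$\epsilon_k=M^{-k}k^{-\nu},\qquad W_j(k)=\sum_{i=0}^{k-1}|\lambda_j|^i .$$

The order of $W_j(k)$ is $1$, $k$ or $|\lambda_j|^k$ according as $\lambda_j$ lies inside, on or outside the unit circle. Hence

$$a^k\prod_{j\ge2}W_j(k)\asymp1/\epsilon_k. \tag{4}$$

**Lemma 2** (after Garsia [10]). For each $H'$ there is $c>0$ with the following property. If $\varphi\in\mathbb Z[X]$ has degree less than $k$, $\|\varphi\|_\infty\le H'$ and $\varphi(\lambda)\ne0$, then $|\varphi(\lambda)|\ge c\,\epsilon_k$.

*Proof.* The number $a^k\prod_j\varphi(\lambda_j)$ is an integer multiple of the resultant of $\chi$ and $\varphi$, and it is nonzero. Bound $|\varphi(\lambda_j)|$ by $H'W_j(k)$ for $j\ge2$, and use (4). ∎

With a rich alphabet, this resolution is attained everywhere near $\beta_*$.

**Lemma 3.** Assume (3). There are a bounded open interval $J\ni\beta_*$ and a constant $c_2$ such that, for all large $k$ and all $\xi\in J$, some $w\in\mathcal U^k$ satisfies $|\Phi_w(0)-\xi|\le c_2\epsilon_k$.

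*Proof.* Let $V=\mathbb R[X]/(\chi)$, a real vector space of dimension $d$. An element $v\in V$ is determined by its values $v(\lambda_j)$. We take $k\ge2d$, and implied constants in this proof depend only on $\chi$.

*Step 1: real representatives.* Suppose $|v(\lambda_j)|\le W_j(k)$ for all $j$. The polynomial

$$\psi_j(X)=\frac{\chi(X)}{X-\lambda_j}\sum_{i=0}^{k-d}\Big(\frac{\bar\lambda_j}{|\lambda_j|}\Big)^{i}X^i$$

has degree $k-1$ and coefficients $O(1)$. It vanishes at the other roots of $\chi$, and $|\psi_j(\lambda_j)|\asymp W_j(k)$. So $\sum_jv(\lambda_j)\psi_j/\psi_j(\lambda_j)$ represents $v$, has degree less than $k$, and has coefficients $O(1)$. It is real, because conjugate roots contribute conjugate terms.

*Step 2: a nearby lattice point.* Let $\Lambda_k\subset V$ be the lattice formed by the integer polynomials of degree less than $k$. By Gauss's lemma, for $l\ge d$ an integer multiple $bX^l$ lies in $\Lambda_l$ exactly when $a$ divides $b$. So $[\Lambda_{l+1}:\Lambda_l]=a$, and $\Lambda_k$ has covolume $\asymp a^{-k}$.

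For $0<\tau<1$, consider the symmetric convex body

$$\Omega=\{v\in V:\ |v(\lambda)|\le\tau^{-d}\epsilon_k,\ \ |v(\lambda_j)|\le\tau W_j(k)\text{ for }j\ge2\}.$$

By (4), its volume is $\asymp\tau^{-1}a^{-k}$. If $\tau$ is small, independently of $k$, Minkowski's theorem gives a nonzero $v\in\Omega\cap\Lambda_{k-d+1}$. The elements $v,Xv,\dots,X^{d-1}v$ lie in $\Lambda_k$ and in a bounded multiple of $\Omega$. They form a basis of $V$, since $\mathbb Q[X]/(\chi)$ is a field. Rounding coordinates in this basis gives

$$V=\Lambda_k+c\,\Omega$$

for some $c$ depending only on $\chi$.

*Step 3: integer representatives.* Let $\varphi_0=\xi(1+X+\dots+X^{k-1})/W_1(k)$, so that $\varphi_0(\lambda)=\xi$. For large $k$ we have $\tau^{-d}\epsilon_k\le\tau W_1(k)$. By Steps 1 and 2, there are then an integer polynomial $\tilde\varphi$ and a real polynomial $\varphi_1$, both of degree less than $k$, such that

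$$\tilde\varphi=\varphi_0+\varphi_1+\chi\psi,\qquad\|\varphi_1\|_\infty=O(\tau),\qquad|\varphi_1(\lambda)|\le c\tau^{-d}\epsilon_k .$$

Here $\psi$ is real and has degree less than $k-d$. Round its coefficients to the nearest integers to obtain $\psi'$, and put $\varphi=\tilde\varphi-\chi\psi'\in\mathbb Z[X]$. Then $|\varphi(\lambda)-\xi|\le c\tau^{-d}\epsilon_k$, and

$$\|\varphi\|_\infty\le|\xi|/W_1(k)+O(\tau)+\tfrac12\|\chi\|_1 .$$

Since $1/W_1(k)\to1-\lambda$, condition (3) makes the right side less than $H+1$ once $J$ and $\tau$ are small and $k$ is large. So $\varphi$ has coefficients in $\mathcal U$. ∎

From now on, fix $I=[-R,R]$ with $\lambda R+\max|u|<R$ and $\mathcal B\subset(-R+1,R)$. This interval is invariant, and every trajectory enters it.

#### The lower bounds

The next lemma converts confusion into an error while keeping much of the confusion for later use.

**Lemma 4.** Assume (3), and fix an observer and one of its states $q$. Let $Z\subset I$ be $\delta$-separated with $|Z|\ge2$. Let $k$ exceed a constant depending only on the plant, and suppose that

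$$c_2\lambda^{-k}\epsilon_k<\delta/2. \tag{5}$$

Then there are a word $w$ with $|w|\le k+1$ and a set $Z'\subset Z$ with

$$|Z'|\ge\frac{|Z|}{3(k+1)|\mathcal Y|}$$

such that the runs under $w$ from the pairs $(x,q)$, $x\in Z'$, all contain an error and all end in the same observer state.

*Proof.* Let $z$ be the midpoint of the gap of $Z$ that has $\lfloor|Z|/2\rfloor$ points below it. For large $k$ we have $\beta_*-\lambda^kz\in J$. Lemma 3 then gives $w'\in\mathcal U^k$ with

$$|\Phi_{w'}(z)-\beta_*|\le c_2\epsilon_k<\lambda^k\delta/2 .$$

So $\Phi_{w'}$ sends the two parts of $Z$ to opposite sides of $\beta_*$. Append any letter to $w'$, and consider the resulting $k+1$ predictions.

The observer is deterministic, so any two of these runs have the same outputs for as long as both are free of errors. The points with error-free runs therefore lie in one part of $Z$, and at least $\lfloor|Z|/2\rfloor\ge|Z|/3$ points incur an error. Group these points by the time of the first error and the true output at that time. Let $Z'$ be a largest group, and cut the word just after its first error. The runs from $Z'$ have identical inputs and outputs, so they end in the same observer state. ∎

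*Proof of the lower bound in Theorem 1.* Fix $j\ge1$ and an $N$-state observer, and put $n_0=\lceil(\log N)^{j+1}\rceil$. Start from any plant state $x\in I$ and any observer state. All estimates are uniform in the observer and in this starting pair.

Choose $n_0N$ targets in $J$ with spacing $|J|/(2n_0N)$. Let $s$ be least with $c_2\epsilon_s\le|J|/(8n_0N)$, so that

$$s\le(1+o(1))\frac{\log N}h .$$

Lemma 3 gives $n_0N$ words of length $s$ whose endpoints $\Phi_w(x)$ are $\delta_0$-separated, where $\delta_0=|J|/(4n_0N)$. At least $n_0$ of these words leave the observer in the same state. Let $Z_0$ be the set of their endpoints.

Now apply Lemma 4 $j$ times. At stage $i=0,\dots,j-1$, use the $\delta_i$-separated set $Z_i$ and the least admissible $k=k_i$. Put $Z_{i+1}=\Phi_w(Z')$, which is $\delta_{i+1}$-separated for $\delta_{i+1}=\lambda^{k_i+1}\delta_i$. Since $\lambda^{-k}\epsilon_k\le e^{-\alpha k}$ and $\log(1/\lambda)=h-\alpha$, we have

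$$k_i\le\alpha^{-1}\log(1/\delta_i)+O(1),\qquad\log(1/\delta_{i+1})\le r\log(1/\delta_i)+O(1).$$

Hence $k_i\le(1+o(1))\,r^{i+1}(\log N)/h$. Each stage divides the number of points by at most $O(\log N)$, so for large $N$ at least two points remain throughout.

Trace a point of $Z_j$ back to its initial word. This gives an input that causes at least $j$ errors from the starting pair and has length at most

$$(1+o(1))\,(1+r+\dots+r^j)\,\frac{\log N}h .$$

Concatenating such inputs from $x_0=0$ shows that $\liminf e_N\log N\ge hj/(1+r+\dots+r^j)$. It remains to maximize over $j$. ∎

*Proof of the lower bound in Theorem 2(b).* Repeat the argument with $j=1$ and $n_0=2$. Then $s=O(\log N)$ and $\delta_0\asymp1/N$. Now $\lambda^{-k}\epsilon_k=k^{-\nu}$, so (5) holds for some $k=O(N^{1/\nu})$. The set $Z'$ is nonempty, so an error can be forced every $O(N^{1/\nu})$ steps, where $\nu=d-2$. ∎

#### The upper bounds

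Define the *critical points of depth $k$* by

$$\Theta_k=\{\theta\in I:\ \Phi_w(\theta)\in\mathcal B\text{ for some word }w\text{ with }0\le|w|\le k\}.$$

These sets increase with $k$ and contain $\mathcal B$.

**Lemma 5.** There is $c_1\in(0,1]$ such that $\Theta_k$ is $\sigma_k$-separated for every $k\ge1$, where

$$\sigma_k=c_1\lambda^{-k}\epsilon_k=c_1e^{-\alpha k}k^{-\nu}.$$

Moreover, $\{\Phi_w(0):|w|=k\}$ has $O(1/\epsilon_k)$ elements.

*Proof.* Choose an integer $b\ge1$ such that each $b\beta$, $\beta\in\mathcal B$, is the value at $\lambda$ of an integer polynomial of degree less than $d$. If $\Phi_w(\theta)=\beta$, then

$$b\lambda^k\theta=\lambda^{k-|w|}\big(b\beta-b\,\Phi_w(0)\big).$$

The right side is the value of an integer polynomial of degree less than $k+d$ with uniformly bounded coefficients. Apply Lemma 2 to the difference of two such values, and use $\epsilon_{k+d}\asymp\epsilon_k$. The second set is bounded, and Lemma 2 shows that it is $c\epsilon_k$-separated for some $c>0$. ∎

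Our observer normally rounds its estimate in a way that cannot affect the next $K$ predictions. After an error, it moves the estimate to a threshold and stops rounding for $L$ steps.

**Definition 2** (Reset Observer Construction). Fix $K\ge1$ and $L\ge0$, and put $\eta=\sigma_{K+L}/2$. Let $G$ be the union of $\Theta_K$ and the grid in $I$ that starts at $-R$ and has spacing $(1-\lambda)\sigma_K/4$. For $z\in I$, let $\pi(z)$ be the largest point of $G$ not exceeding $z$.

The observer $\hat S_{K,L}$ stores an estimate $z_t$ and a counter, initially $\pi(0)$ and $0$. At time $t$ it predicts $\hat y_t=Q(z_t)$ and updates as follows.

1. If the prediction is correct, it sets $z_t^+=z_t$.
2. If the prediction is wrong, let $\beta_t$ be the endpoint of the cell $Q^{-1}(y_t)$ that faces $z_t$. It sets $z_t^+=\beta_t$ if this is the left endpoint, and $z_t^+=\beta_t-\eta$ otherwise. It also sets the counter to $L$.
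3. If the counter is now positive, it decrements the counter and sets $z_{t+1}=\lambda z_t^++u_t$. Otherwise it sets $z_{t+1}=\pi(\lambda z_t^++u_t)$.

In a reachable state, either the estimate is in $G$ and the counter is $0$, or the estimate is the image of one of $2|\mathcal B|$ reset points under a word $w$ with $1\le|w|\le L$ and the counter is $L-|w|$. By Lemma 5, the number of states is

$$O\big(e^{\alpha K}K^\nu+e^{hL}(L+1)^\nu\big). \tag{6}$$

At an error time $t$, write $\Delta_t=|x_t-\beta_t|$.

**Lemma 6.** On each trajectory there is a time $t_0$ such that any two consecutive errors of $\hat S_{K,L}$, at times $t\ge t_0$ and $t'=t+\ell$, satisfy the following.

(i) $\Delta_t\le\sigma_K/2$.

(ii) If $\ell>K+L$, then $\Delta_{t'}\le\lambda^K\sigma_K$.

(iii) If $\ell\le K+L$, then $\Delta_t\ge\sigma_\ell$ and $\Delta_{t'}\le\lambda^\ell\Delta_t$.

*Proof.* At an error, $\beta_t$ lies between $x_t$ and $z_t$. So at every time $|x_t-z_t^+|\le\max(|x_t-z_t|,\eta)$, and hence

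$$|x_{t+1}-z_{t+1}|\le\lambda\max(|x_t-z_t|,\sigma_K/2)+(1-\lambda)\sigma_K/4 .$$

It follows that from some time $t_0$ on, $|x_t-z_t|\le\sigma_K/2$ and $x_t\in I$. This proves (i).

For $\theta\in\Theta_K$ and $z\in I$, we have $z\ge\theta$ if and only if $\pi(z)\ge\theta$. Each $\Phi_w$ is increasing, so

$$Q(\Phi_w(\pi(z)))=Q(\Phi_w(z))\qquad\text{whenever }|w|\le K. \tag{7}$$

When computing a prediction, we may therefore undo, one at a time and starting with the latest, the roundings made within the last $K$ steps and after the last reset.

For (ii), let $w=(u_{t'-K},\dots,u_{t'-1})$. By (7), $\Phi_w(z_{t'-K})$ is in the same cell as $z_{t'}$. So $\beta_{t'}$ lies between $\Phi_w(z_{t'-K})$ and $x_{t'}=\Phi_w(x_{t'-K})$. These two points are at most $\lambda^K\sigma_K/2$ apart.

For (iii), let $w=(u_t,\dots,u_{t'-1})$. The first $L$ steps after the reset are exact, so (7) shows that $\Phi_w(z_t^+)$ is in the same cell as $z_{t'}$. Put $\theta=\Phi_w^{-1}(\beta_{t'})$. Exactly one of $z_t^+$ and $x_t$ is at least $\theta$. In particular $\theta\in I$, so $\theta\in\Theta_\ell$.

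By the reset rule, $z_t^+$ and $x_t$ are either both at least $\beta_t$ or both less than $\beta_t$. Hence $\theta\ne\beta_t$, and Lemma 5 gives

$$|\theta-\beta_t|\ge\sigma_\ell>\eta\ge|z_t^+-\beta_t| .$$

Since $\theta$ lies between $z_t^+$ and $x_t$, it therefore lies between $\beta_t$ and $x_t$. Thus $\Delta_t\ge\sigma_\ell$ and $\Delta_{t'}=\lambda^\ell|x_t-\theta|\le\lambda^\ell\Delta_t$. ∎

*Proof of the upper bound in Theorem 1.* Take $K=\lceil rL\rceil$. By (6), the observer has at most $\exp(hL+O(\log L))$ states. So $N$ states allow $L=(1-o(1))(\log N)/h$.

Consider a trajectory with infinitely many errors. Call the gap between consecutive errors *long* if it exceeds $K+L$, and *short* otherwise. Short gaps cannot follow one another forever: by (iii), $\Delta_t$ would tend to zero while staying at least $\sigma_{K+L}$. So all but finitely many errors fall into finite groups after $t_0$, where each group is preceded by a long gap and contains only short gaps.

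Let $t_1<\dots<t_j$ be such a group. Put $\ell_i=t_{i+1}-t_i$ and $E_i=\log(1/\Delta_{t_i})$, which is finite for $i<j$ by (iii). Let

$$b=\log(1/c_1)+\nu\log(K+L)=O(\log L).$$

Part (ii) gives $E_1\ge hK$. Part (iii) gives, for $i<j$,

$$\ell_i\ge(E_i-b)/\alpha,\qquad E_{i+1}\ge E_i+(h-\alpha)\ell_i .$$

Combining these yields $E_{i+1}-b\ge r(E_i-b)$, and so

$$\ell_i\ge r^i(K-b/h).$$

For large $L$ this bounds the size of a group, since $\ell_i\le K+L$. It also shows that the group and the long gap before it last at least

$$L+K+(K-b/h)(r+\dots+r^{j-1})\ \ge\ (1-o(1))\,L\,(1+r+\dots+r^j)$$

steps, uniformly in $j$. This stretch accounts for $j$ errors. The error rate is therefore at most

$$(1+o(1))\frac{\kappa}{hL}=(1+o(1))\frac\kappa{\log N}.\qquad∎$$

*Proof of the upper bounds in Theorem 2.* Here $\alpha=0$, and we take $L=0$. By (i) and (iii), errors after $t_0$ are more than $K$ steps apart, and by (6) the observer has $O(K^\nu)$ states. This proves the bound in (b).

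In the Pisot case $\sigma_K=c_1$ for every $K$. The increasing sets $\Theta_K$ then have bounded size, so they stabilize. Thus $\hat S_{K,0}$ is the same machine for all large $K$, with the same $t_0$. Its errors after $t_0$ are more than $K$ steps apart for every $K$, so there is at most one. ∎

## 5 Systems of Arbitrary Order

### 5.1 Main Results

No margin is needed to make the error rate small.

**Theorem 3.** Every stable algebraic system (1) satisfies

$$e_N=O\Big(\frac{\log\log N}{\log N}\Big).$$

This exceeds the first-order rate by a factor $\log\log N$, and that factor is already necessary in dimension two. Identify $\mathbb R^2$ with $\mathbb C$, put $\mu=(1+2\mathrm i)/3$, and consider

$$x_{t+1}=\mu x_t+v_t,\qquad y_t=\begin{cases}1&\text{if }\operatorname{Re}x_t+30b_t\ge30,\\0&\text{otherwise.}\end{cases} \tag{8}$$

The input is $u_t=(v_t,b_t)$, where $v_t\in\mathbb Z[\mathrm i]$, $|v_t|\le6$ and $b_t\in\{0,1\}$. This is a stable system (1) with rational data and one threshold.

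**Theorem 4.** System (8) satisfies $e_N\asymp\log\log N/\log N$.

In first order, each error requires a separate steering phase of length $\asymp\log N$. In (8), one steering phase brings the confused states close to the origin. The rotation then carries the threshold line through them many times at little extra cost.

### 5.2 Derivation of Main Results

*Proof of Theorem 3.* Divide time into blocks of length $L$, and let $x$ be the plant state at the start of a block. The output at step $t<L$ of the block is determined by the signs of a fixed number of expressions

$$p_i^{\mathsf T}A^tx+\phi_{i,t}(u_0,\dots,u_t). \tag{9}$$

All the data lie in one number field, and $\phi_{i,t}$ is a sum of $e^{O(L)}$ products of $O(L)$ of them. A difference of two values of $\phi_{i,t}$ therefore has an integer denominator $e^{O(L)}$ and conjugates of modulus $e^{O(L)}$. Taking the field norm shows that distinct values differ by at least $e^{-c_3L}$, for some constant $c_3>0$.

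Let $\Gamma\ge1$ bound all $\|p_i^{\mathsf T}A^t\|$, and put $\varepsilon=e^{-c_3L}/(3\Gamma)$. On any closed ball of radius $\varepsilon$, the function $p_i^{\mathsf T}A^tx$ varies by less than $e^{-c_3L}$. For each pair $(i,t)$, at most one value of $\phi_{i,t}$ therefore gives (9) a nonconstant sign on the ball. This leaves $O(L)$ relevant hyperplanes, whose sign patterns divide the ball into $O(L^n)$ classes. States in the same class produce the same $L$ outputs under every input.

Choose $R$ with $\|\Phi_w(0)\|\le R/2$ for all words $w$, and take $L$ so large that $\|A^L\|\le1/2$. Words of length $L$ then preserve the ball $\|x\|\le R$. Fix an $(\varepsilon/4)$-net of this ball with $e^{O(L)}$ points.

The observer stores a net point $z$, together with the inputs and outputs of the current block. This takes $e^{O(L)}$ states. At the end of a block with input $w$, it replaces $z$ by a net point nearest to $\Phi_w(z)$. At the starts of successive blocks,

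$$\|x'-z'\|\le\tfrac12\|x-z\|+\varepsilon/4,$$

so eventually $\|x-z\|\le\varepsilon$ at the start of every block.

Within a block, the observer runs the halving algorithm [11] on the classes of the $\varepsilon$-ball around $z$. It predicts the most common output among the classes consistent with the block so far, and predicts arbitrarily if there are none. Each error removes at least half of the consistent classes, and the class of $x$ is never removed. So every sufficiently late block contains at most $n\log_2L+O(1)$ errors. Taking $L\asymp\log N$ completes the proof. ∎

For Theorem 4 we need one fact about steering and one about rotation.

**Lemma 7.** Every $\xi\in3^{-k}\mathbb Z[\mathrm i]$ with $|\xi|\le1$ can be written as $\sum_{j=0}^kv_j\mu^j$ with $v_j\in\mathbb Z[\mathrm i]$ and $|v_j|\le6$.

*Proof.* The number $1+2\mathrm i$ is invertible modulo $3$. So some $v_k$ with real and imaginary parts in $\{0,\pm1\}$ satisfies $\xi-v_k\mu^k\in3^{-(k-1)}\mathbb Z[\mathrm i]$. Choose $v_{k-1},\dots,v_1$ in the same way. The remainder $v_0$ is a Gaussian integer of modulus at most $1+\sqrt2\,|\mu|/(1-|\mu|)<6$. ∎

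**Lemma 8.** Let $\vartheta=\arg\mu$. There is an integer $c_4\ge1$ such that, for every integer $K\ge2$, any $K^{c_4}$ consecutive multiples of $\vartheta$ meet every open arc of length $1/K$ in $\mathbb R/\pi\mathbb Z$.

*Proof.* We use the following consequence of [12, Theorem 3.1]. If $\zeta$ is algebraic, has modulus one and is not a root of unity, then there are $c,c'>0$ such that $|\zeta^l-1|\ge c\,l^{-c'}$ for all $l\ge1$. This applies to $\zeta=e^{2\mathrm i\vartheta}=(-3+4\mathrm i)/5$, which is not an algebraic integer.

By Dirichlet's theorem, some $1\le l\le4K$ has $l\vartheta$ at distance less than $1/K$ from $\pi\mathbb Z$. By the cited bound, this distance is at least a constant times $K^{-c'}$. From any starting point, steps of $l\vartheta$ therefore enter the arc within $O(K^{c'})$ steps. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 3. For the lower bound take $x_0=0$, so that $|x_t|\le6/(1-|\mu|)<24$ at all times. If $b_t=0$, the output is $0$ and reveals nothing. If $b_t=1$, it reports whether $\operatorname{Re}x_t\ge0$.

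Fix an $N$-state observer with $N$ large. Let $K$ be the largest power of $3$ not exceeding $(\log N)^{1/(2c_4)}$, and let $s$ be least with $K^s\ge N$. From any reachable pair of plant and observer states, we construct an input of length $O(\log N)$ that causes $\Omega(\log K)$ errors. Concatenating such inputs proves the theorem. We keep $b_t=0$ except where stated.

*Step 1: confusion.* By Lemma 7, the numbers $lK^{-2s}$ with $0\le l<K^{2s}$ are values $\Phi_w(0)$ for words of one common length $O(\log N)$. At least $K^s$ of these words leave the observer in the same state. The base-$K$ expansions of their values form a tree of depth $2s$ with at least $K^s$ leaves, so some node has at least $\sqrt K$ children. Take one leaf below every second child of this node. This gives plant states

$$z+\Delta\xi,\qquad\xi\in\Xi,$$

all paired with the same observer state. Here $K^{-2s}\le\Delta\le1$, the set $\Xi\subset[0,1]$ is $1/K$-separated, and $|\Xi|\ge\sqrt K/2$.

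*Step 2: steering.* We have $|z-\mathrm i\Delta|<26$ and $3|\mu|=\sqrt5>1$. So some positive $k=O(\log N)$ satisfies

$$26|\mu|^{k+1}\le\tfrac12,\qquad 3^{-k}\le\tfrac12|\mu|^{k+1}\Delta .$$

Choose a point of $3^{-k}\mathbb Z[\mathrm i]$ within $3^{-k}$ of $-\mu^{k+1}(z-\mathrm i\Delta)$. It has modulus at most $1$, so Lemma 7 gives a word of length $k+1$ with this value. After that word, the plant states are

$$\mu^{k+1}\Delta\,(\xi+\mathrm i+\omega),\qquad\xi\in\Xi,$$

where $|\omega|\le1/2$ and $\omega$ does not depend on $\xi$. The observer state is still the same for all $\xi$.

The points $\xi+\mathrm i+\omega$ lie on a horizontal segment in the rectangle $[-\frac12,\frac32]\times[\frac12,\frac32]$. Along this segment the derivative of the argument has modulus at least $1/5$. So their arguments $\theta_\xi$ lie in $(0,\pi)$ and are $1/(5K)$-separated.

*Step 3: binary search.* From now on apply $v_t=0$. The state is $\mu^l\Delta(\xi+\mathrm i+\omega)$ for successive integers $l$, and its real part has the sign of $\cos(l\vartheta+\theta_\xi)$. As a function of $\theta_\xi\in(0,\pi)$, this sign changes only at $\pi/2-l\vartheta$ modulo $\pi$.

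By Lemma 8, within $(5K)^{c_4}$ steps that point falls strictly inside a median gap of the remaining arguments. Set $b_t=1$ at that step. The two halves give different outputs but receive the same prediction, so the observer errs on all of one half. Keep that half, whose members again share an observer state, and repeat.

This yields $\lfloor\log_2|\Xi|\rfloor=\Omega(\log K)$ errors in $O(K^{c_4}\log K)=O(\log N)$ further steps. Any surviving $\xi$ specifies the required input, and $\log K\asymp\log\log N$. ∎

## 6 Illustrative Examples

In all three examples, the plant is (2) with $\mathcal U=\{0,\pm1,\pm2\}$ and the single threshold $1/2$. Only the pole changes. Condition (3) holds with $H=2$ in each case.

**Example 1.** Let $\lambda=1/2$. This is [1, Example 4] with two more input values. Since $2$ is Pisot, a finite state observer makes only finitely many errors on each trajectory.

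**Example 2.** Let $\lambda\approx0.5807$ be the root in $(0,1)$ of $X^4-X^3-X^2-X+1$. Its inverse is a Salem number of degree four, so $e_N\asymp N^{-1/2}$.

**Example 3.** Let $\lambda=2/3$. Then $h=\log3$, $\alpha=\log2$ and $r=\log_23\approx1.585$. This is just below the golden ratio, and the maximum in Theorem 1 is attained at $j=2$. Hence

$$\lim_{N\to\infty}e_N\log N=\frac{2\log3}{1+\log_23+(\log_23)^2}\approx0.431 .$$

The best observer with $m$ bits of memory thus errs on about a fraction $0.622/m$ of the steps in the worst case, for large $m$.

In Examples 2 and 3, the forced responses approach the threshold by Lemma 3. They never equal it, because they are algebraic integers in Example 2 and lie in $\mathbb Z[1/3]$ in Example 3. Both examples therefore belong to the case left open in [1]. Within that case, the number of states needed for error rate $\varepsilon$ can be quadratic or exponential in $1/\varepsilon$.

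## 7 Conclusions and Future Work

For stable algebraic plants, the margin assumed in [1] can be dropped if exact prediction is relaxed to an arbitrarily small error rate. Over this class, the worst order of the optimal rate with $N$ states is $\log\log N/\log N$. For the first-order systems (2) with rich alphabets, the arithmetic of the pole determines the rate, including its leading constant outside the Salem case.

Several questions remain. We have not determined the rate for first-order systems with alphabets smaller than (3) requires, with negative or transcendental poles, or with thresholds outside $\mathbb Q(\lambda)$. We do not know whether Theorem 3 holds for arbitrary real data. Finally, when $0\in\mathcal U$ our results bound the gain $\gamma_N$ only from below, since a matching upper bound would have to account for sparse inputs.
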